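# APPROXIMATING CONCAVITY-RESTRICTED LEAST SQUARES ESTIMATORS IN SUBQUADRATIC TIME IN EVERY FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## Abstract

With $N$ observations, the least squares estimator of a concave function of $K$ variables is defined by about $N^2$ inequalities. We give a computation method that never forms this system. It makes $R$ passes over the data, solving one linear program in $K+1$ variables per observation. It returns a concave function whose sum of squared residuals is at most $1+6/R$ times the minimum, for every data set and every $K$. For fixed $K$ and any $\delta>0$, a pass requires $O(N^{2-2/(\lceil K/2\rceil+1)+\delta})$ arithmetic operations. This is subquadratic for every fixed $K$ and almost linear for $K=2$.

Monotonicity can be imposed with the same guarantee, and homogeneity with a constant that depends on the spread of the regressors. A variant maximizes, up to an additive error, any concave criterion with bounded partial derivatives. We also show that a smaller exponent of $N$ would give a smaller exponent for the bichromatic closest pair problem, and that exact computation with six regressors is as hard as solving general linear inequalities.

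## 1 Introduction

Economic theory often implies that a cost, production, or utility function is concave, while saying nothing about its parametric form. Such a function can be estimated by maximizing a criterion over its values and subgradients at the observed points. Concavity then requires one inequality for each ordered pair of observations. The size of this system has been the main practical obstacle to using these estimators.

Matzkin (1999) proposed to overcome it by using the special structure of the constraints. The constraint set is convex, each constraint involves few variables, and every feasible point is generated by a minimum of $N$ linear functions. She built a random search on these properties and proved that it converges, without giving a rate. Her paper raises the question of how much this structure can save. In particular, must the work grow at least as fast as the number of constraints?

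For least squares with a given relative accuracy and a fixed number of regressors, we show that it need not. Whether the data can be fitted *exactly* by a concave function can be checked by solving $N$ small linear programs, one per observation. Our main result is that about $6/\varepsilon$ passes of this kind give a concave function whose sum of squares is within a factor $1+\varepsilon$ of the minimum. The number of passes does not depend on $N$, on $K$, or on the position of the points. No bound on the slopes or values of the function is needed, and there is no tuning parameter.

Each step changes at most $K+1$ numbers, so consecutive linear programs are nearly identical, and known data structures solve them in sublinear time. This gives the operation count stated in the abstract. It also follows that, in a correctly specified regression with fixed $K$ and bounded error variance, the numerical error can be made negligible relative to the minimax estimation error in subquadratic time. The best earlier worst-case bounds known to us, for closely related formulations, are of order $N^{5/2}$ or $N^3$. They are reviewed in Subsection 2.2.

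Our results concern concave criteria. They do not cover the step-function criteria, such as that of Matzkin (1992), to which Matzkin's search also applies.

Section 2 states the problem and discusses earlier algorithms. Section 3 describes the method and bounds its error. Section 4 counts the resources it uses and gives two reductions that limit further improvement. Section 5 concludes. All proofs are in the Appendix.

## 2 The optimization problem

Let $z^1,\dots,z^N\in\mathbb R^d$ be given, and let $\Theta=\{\theta\in\mathbb R^d\mid C\theta\ge c\}$ be a nonempty polyhedron, possibly all of $\mathbb R^d$. We consider

$$
\begin{aligned}
(1)\qquad &\underset{\{h^i\}\,\{\theta^i\}}{\text{Maximize}}\ \ L(h^1,\dots,h^N)\\
&\text{subject to}\\
&(R.1)\quad h^i=\theta^i\cdot z^i\le\theta^j\cdot z^i && i,j=1,\dots,N,\\
&(R.2)\quad \theta^i\in\Theta && i=1,\dots,N.
\end{aligned}
$$

A feasible point determines the concave function $z\mapsto\min_j\theta^j\cdot z$, whose value at $z^i$ is $h^i$. Let $H$ be the set of feasible vectors $h=(h^1,\dots,h^N)$.

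We assume throughout that there is a vector $e$ with $Ce\ge0$ and $e\cdot z^i>0$ for all $i$. We write

$$\rho=\frac{\max_i\, e\cdot z^i}{\min_i\, e\cdot z^i}\ \ge1 .$$

The Euclidean norm is $\|\cdot\|$, and $s_+=\max\{s,0\}$. Inequalities between vectors, and positive parts of vectors, are taken coordinatewise.

### 2.1 Examples

*Concave functions.* Given regressors $x^i\in\mathbb R^K$, take $z^i=(1,x^i)$, $d=K+1$, and $\Theta=\mathbb R^d$. Then $\theta^j$ consists of an intercept and a subgradient $T^j$, and (R.1) becomes $h^i\le h^j+T^j\cdot(x^i-x^j)$. Monotonicity and bounds on slopes are imposed by restricting the last $K$ coordinates of $\theta$. In all these cases $e=(1,0,\dots,0)$ gives $\rho=1$.

*Cost functions.* Given positive price vectors $x^i$, take $z^i=x^i$, $d=K$, and $\Theta=\mathbb R^K_+$. The estimated function is then concave, increasing, and homogeneous of degree one. With $e=(1,\dots,1)$, the number $\rho$ is the ratio of the largest to the smallest sum of prices. We do not impose a normalization that fixes the function at a point.

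*Criteria.* The leading case is least squares, where $L=-S$ and

$$S(h)=\|y-h\|^2$$

for an observed vector $y$. We denote the minimizer of $S$ on $H$ by $\hat h$ and the minimum by $S^*$. Positive weights can be included by multiplying $y^i$ and $z^i$ by their square roots, which changes $\rho$ accordingly.

We also consider concave functions $L:\mathbb R^N\to\mathbb R$ such that, for some $G>0$,

$$(2)\qquad |L(u)-L(v)|\le G\sum_i|u^i-v^i|\qquad\text{for all }u,v.$$

These need not be sums over observations. Least absolute deviations, quantile regression, and the binary and multinomial logit log-likelihoods all satisfy (2) with $G=1$.

### 2.2 Earlier algorithms

Hildreth (1954) and Dykstra (1983) compute restricted least squares estimators by cycling through the constraints. The speed of such methods depends on the angles between the constraints.

The multivariate estimator was studied by Kuosmanen (2008) and Seijo and Sen (2011). Practical algorithms for it use constraint generation (Bertsimas and Mundru (2021)), augmented Lagrangians (Mazumder et al. (2019), Lin, Sun, and Toh (2022)), or active sets with a penalty on the subgradients (Chen and Mazumder (2024)).

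For fixed $K$, Siahkamari et al. (2022) obtain a bound of order $N^3/\varepsilon$ for a penalized version of the problem, with an additive error $\varepsilon$. When (1) is a linear program, as for least absolute deviations, the interior point method of Lee and Sidford (2015) needs about $N^{5/2}$ operations, with only a logarithmic dependence on the accuracy.

Other methods search directly over the coefficients of the linear functions (Magnani and Boyd (2009)). The criterion is not concave in these coefficients. The convergence results of Ghosh et al. (2019) and Kim and Lee (2023) are local, and they assume random regressors and a piecewise linear true function.

We know of no earlier method that guarantees a fixed relative error for arbitrary multivariate data in $o(N^2)$ operations.

## 3 A method based on envelopes

### 3.1 Two properties of the problem

For a vector $u\in\mathbb R^N$ and an observation $j$, consider the linear program

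$$P(j,u):\qquad \underset{\theta\in\Theta}{\text{Minimize}}\ \ \theta\cdot z^j\quad\text{subject to}\quad\theta\cdot z^i\ge u^i,\quad i=1,\dots,N.$$

It has only $d$ variables. Let $E_j(u)$ be its value, and call $E(u)=(E_1(u),\dots,E_N(u))$ the *envelope* of $u$. This is the construction used by Afriat (1972) and in data envelopment analysis. A *multiplier vector* for $P(j,u)$ is a vector $\lambda\in\mathbb R^N_+$ of optimal dual variables for the $N$ displayed constraints.

**LEMMA 1:** *Each program $P(j,u)$ has a solution, and it has a multiplier vector with at most $d$ nonzero coordinates. Moreover:*

*(a) $E_j$ is convex and nondecreasing, and every multiplier vector $\lambda$ for $P(j,u)$ satisfies*

$$E_j(v)\ge E_j(u)+\lambda\cdot(v-u)\quad\text{for all }v,\qquad\text{and}\qquad\|\lambda\|\le\rho .$$

*(b) If $\theta^j$ solves $P(j,u)$ for each $j$, then $(E(u);\theta^1,\dots,\theta^N)$ is feasible in (1). The vector $E(u)$ is the smallest element of $H$ that is at least $u$. The set $H$ is closed and convex.*

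The envelope allows us to remove the constraints. For $b\in\mathbb R^N$, define

$$a_j(b)=\big(E_j(y-b)-y^j\big)_+\qquad\text{and}\qquad F(b)=\|b\|^2+\sum_{j=1}^N a_j(b)^2 .$$

**LEMMA 2:** *The function $F$ is convex, its minimum over $\mathbb R^N$ is $S^*$, and $S(E(y-b))\le F(b)$ for every $b$.*

### 3.2 How the method uses these properties

Think of $b^i$ as the distance by which the fitted function is allowed to fall below $y^i$. Given these allowances, the best choice is the lowest admissible function, which is $E(y-b)$. It overshoots $y^j$ by $a_j(b)$. The function $F$ charges for both the allowances and the overshoots.

The method visits the observations in turn. When the envelope overshoots $y^j$, the multiplier vector identifies at most $d$ observations that hold it up, and their allowances are increased. At the end of the pass, all allowances are reduced by a common factor. Unlike the iterates of Matzkin's search, the intermediate vectors $y-b$ need not be feasible.

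Two facts make the convergence uniform over data sets. First, $\|\lambda\|\le\rho$ however badly the points are placed. The slopes of the fitted function may be very large, but they appear only inside the small linear programs. Second, allowances only increase during a pass, and this can only lower the envelope. The work done at one observation is therefore never undone at a later one in the same pass.

Several ingredients have precedents. The existence of a concave function inside a band is characterized by sandwich theorems such as that of Baron, Matkowski, and Nikodem (1994). Cule, Samworth, and Stewart (2010) use envelopes to turn log-concave density estimation into an unconstrained convex problem, and Chen, Mazumder, and Samworth (2024) develop first-order methods for that problem.

Our steps are incremental subgradient steps (Nedić and Bertsekas (2001)). They are damped as in Crammer et al. (2006), and analyzed with weights like those of Lacoste-Julien, Schmidt, and Bach (2012). Monotonicity within a pass plays a similar role in the flow algorithm of Fleischer (2000). Our contribution is to put (1) in a form where these tools give bounds that are free of $N$, of the dimension, and of the conditioning of the constraints.

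### 3.3 Description of the algorithms

Let $R\ge1$ be the number of passes. The observations may be taken in any order.

**Algorithm A (least squares)**

(0.0) Set $b=0$ and $t=0$.

(1.0) Set $t=t+1$, $\eta=2/t$, and $j=0$.

(1.1) Set $j=j+1$. Solve $P(j,y-b)$, obtaining a multiplier vector $\lambda$. Set $r_j=a_j(b)$.

(1.2) Replace $b$ by $b+\dfrac{\eta\, r_j}{1+\eta\|\lambda\|^2}\,\lambda$.

(1.3) If $j<N$, go to (1.1).

(2.0) Set $Q_t=\|b\|^2+\sum_j r_j^2$. If $Q_t$ is the smallest such value so far, record $\bar u=y-b$.

(2.1) Replace $b$ by $b/(1+\eta)$. If $t<R$, go to (1.0).

(3.0) Solve $P(j,\bar u)$ for each $j$. Return $h=E(\bar u)$ and the solutions $\theta^1,\dots,\theta^N$.

The second algorithm takes a starting vector $u_0$ and a step size $\eta>0$. We write $\mathbf 1=(1,\dots,1)$.

**Algorithm B (concave criteria satisfying (2))**

(0.0) Set $u=u_0$ and $t=0$.

(1.0) Set $t=t+1$ and $j=0$.

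(1.1) Set $j=j+1$. Solve $P(j,u)$, obtaining a multiplier vector $\lambda$. Set $v_j=E_j(u)$.

(1.2) Replace $u$ by $u-\eta\lambda$.

(1.3) If $j<N$, go to (1.1).

(2.0) Set $J_t=L(u)-G\sum_j(v_j-u^j)$. If $J_t$ is the largest such value so far, record $\bar u=u$.

(2.1) Let $g$ be a supergradient of $L$ at $u$. Replace $u$ by $u+\eta(\mathbf 1+g/G)$. If $t<R$, go to (1.0).

(3.0) Finish as in Algorithm A.

Each algorithm solves $N(R+1)$ linear programs in $d$ variables. By Lemma 1(b), the output satisfies all the constraints in (1) exactly.

### 3.4 Convergence properties

The first theorem is our main result.

**THEOREM 1:** *For any data and any $R\ge1$, the output $h$ of Algorithm A satisfies*

$$S(h)\le\Big(1+\frac{6\rho^2}{R}\Big)S^*\qquad\text{and}\qquad\|h-\hat h\|^2\le\frac{6\rho^2}{R}\,S^* .$$

For concave or monotone concave regression, $\rho=1$. Thus 600 passes always bring the sum of squares within one percent of its minimum, whatever the numbers of observations and regressors.

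For other criteria the guarantee is additive.

**THEOREM 2:** *Suppose that $L$ is concave and satisfies (2). Let $D>0$, and run Algorithm B with $\eta=D/\sqrt{(4+\rho^2)R}$. Then, for every $h^*\in H$ with $\|h^*-u_0\|^2\le ND^2$, the output $h$ satisfies*

$$\frac{L(h^*)-L(h)}{N}\le GD\sqrt{\frac{4+\rho^2}{R}} .$$

In particular, with $u_0=0$ the output competes with every feasible vector whose root mean square is at most $D$. This holds even if the maximum in (1) is not attained.

## 4 Computer resources

We count arithmetic operations and comparisons on real numbers, and we measure memory by the number of real numbers stored.

### 4.1 Time and memory

In this subsection, $d\ge2$ and the number of rows of $C$ are fixed. Constants may depend on them and on $\delta$. Define

$$\gamma(d)=2-\frac{2}{\lfloor d/2\rfloor+1}.$$

**THEOREM 3:** *Apart from the $R$ evaluations of $L$ and of a supergradient in Algorithm B, either algorithm can be carried out*

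*(a) with $O(RN^2)$ operations and $O(N)$ memory, or*

*(b) for any $\delta>0$, with $O(RN^{\gamma(d)+\delta})$ operations and $O(N^{\gamma(d)+\delta})$ memory.*

Since $\gamma(3)=1$, a pass takes almost linear time for a concave function of two variables, and for a cost function of three prices.

In estimation one wants the numerical error to shrink with the sample size. A natural benchmark is $N^{-4/(K+4)}$, the minimax rate of the mean squared error for bounded Lipschitz concave functions on a cube (see Balázs, György, and Szepesvári (2015)).

**COROLLARY 1:** *Consider concave regression with $K$ fixed, as in Subsection 2.1, with or without restrictions on the slopes. Suppose that $y=h^0+\xi$, where $h^0\in H$ and each coordinate of $\xi$ has second moment at most a fixed $\sigma^2$. With $R=\lceil N^{4/(K+4)}\log N\rceil$, the output of Algorithm A satisfies*

$$\mathbb E\,\frac{\|h-\hat h\|^2}{N}=o\big(N^{-4/(K+4)}\big).$$

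*For any $\delta>0$, it can be obtained with $O(N^{\beta+\delta})$ operations, where $\beta=\gamma(K+1)+4/(K+4)<2$.*

TABLE 1

| Number of regressors $K$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Exponent of $N$ at fixed relative accuracy | 1 | 4/3 | 4/3 | 3/2 | 3/2 |
| Exponent $\beta$ in Corollary 1 | 5/3 | 40/21 | 11/6 | 35/18 | 19/10 |

When higher accuracy is wanted, one can smooth $F$ and visit the observations at random. This reduces the dependence on the accuracy from $1/\varepsilon$ to about $1/\sqrt\varepsilon$, at a quadratic cost in $N$.

**THEOREM 4:** *For $0<\varepsilon\le1$, there is a randomized algorithm that returns a feasible point with $\mathbb E\,S(h)\le(1+\varepsilon)S^*$. It uses $O\big(\rho N^2\varepsilon^{-1/2}\log(2\rho N/\varepsilon)\big)$ operations and $O(N)$ memory.*

For bounded $\rho$, and up to logarithms, this count reaches the interior point order $N^{5/2}$ only when $\varepsilon$ is as small as $1/N$.

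### 4.2 Limits to further improvement

In this subsection $z^i=(1,x^i)$ and $\Theta=\mathbb R^{K+1}$.

We first consider the exponent of $N$. In the *bichromatic closest pair problem*, one is given a set of $n$ red points and a set of $n$ blue points in $\mathbb Z^K$, together with an integer $\tau\ge1$. One must decide whether some red point and some blue point are at squared distance less than $\tau$.

**THEOREM 5:** *From an instance of the bichromatic closest pair problem one can construct, with $O(nK^2)$ operations, a data set with $K$ regressors and $N=2n(K+1)$ observations such that $S^*>0$ if and only if the answer is yes. Hence, any algorithm that minimizes $S$ on $H$ within a finite factor solves that problem.*

For fixed $K\ge3$, the best exponent known to us for that problem is the one obtained by Agarwal et al. (1991). It equals $\gamma(K+1)$, the exponent in Theorem 3(b). When $K$ grows, L. Chen (2018) shows that the Strong Exponential Time Hypothesis forces time $n^{2-o(1)}$. This holds already for some $K=2^{O(\log^*n)}$, where $\log^*$ is the iterated logarithm, and for coordinates of $O(\log n)$ bits. Under that hypothesis, therefore, no constant-factor algorithm has running time $N^{2-\delta}$ times a polynomial in $K$ and the length of the numbers.

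We next consider exact computation. In view of the results above, one might expect the exact problem to be much easier than a general linear program when $K$ is fixed. This is not so.

**THEOREM 6:** *From a system of linear inequalities with integer coefficients, written with $n$ bits, one can construct with $O(n)$ arithmetic operations a data set with six regressors and $O(n)$ observations such that $\hat h\ne0$ if and only if the system has a solution. The regressors have $O(\log n)$ bits each, and the values $y^i$ have $O(n)$ bits each.*

An exact algorithm with the operation count of Theorem 3(b) would thus decide arbitrary systems of linear inequalities with $O(n^{3/2+\delta})$ operations.

## 5 Conclusion

The number of concavity constraints overstates the cost of approximating a concavity-restricted least squares estimator. A relative error $\varepsilon$ is reached after $O(1/\varepsilon)$ passes of envelope calculations, for any data. With a fixed number of regressors, this takes a subquadratic number of operations. The same calculations handle homogeneity, with a constant that depends on the prices, and likelihood and quantile criteria that satisfy (2), with an additive error.

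The results are worst-case bounds, and we report no simulations. Algorithms A and B need only a linear programming routine. The data structures behind Theorem 3(b) have large constants, and their practical value remains to be tested.

## 6 Appendix

**PROOF OF LEMMA 1:** If $\theta\in\Theta$, then $\theta+se$ is feasible in $P(j,u)$ for large $s$. The objective is bounded below by $u^j$. So the program has a solution, and by duality

$$E_j(u)=\max\Big\{\lambda\cdot u+\nu\cdot c\ \Big|\ \sum_i\lambda_iz^i+C'\nu=z^j,\ \lambda\ge0,\ \nu\ge0\Big\}.$$

The dual has $d$ equality constraints. It therefore has an optimal solution with at most $d$ nonzero coordinates.

(a) The dual feasible set does not depend on $u$. Hence $E_j$ is a maximum of nondecreasing affine functions, and a dual solution that is optimal for $u$ gives

$$E_j(v)\ge\lambda\cdot v+\nu\cdot c=E_j(u)+\lambda\cdot(v-u).$$

Take the inner product of the dual constraint with $e$. Since $Ce\ge0$, we obtain $\sum_i\lambda_i\,e\cdot z^i\le e\cdot z^j$. Thus $\|\lambda\|\le\sum_i\lambda_i\le\rho$.

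(b) The programs $P(1,u),\dots,P(N,u)$ have the same feasible set. So $E_i(u)=\theta^i\cdot z^i\le\theta^j\cdot z^i$, which is (R.1). Clearly $E(u)\ge u$.

Now let $(h;\tilde\theta^1,\dots,\tilde\theta^N)$ be feasible in (1), with $h\ge u$. Then $\tilde\theta^j$ is feasible in $P(j,u)$, and so $E_j(u)\le h^j$. It follows that $H=\{h\mid E(h)\le h\}$. This set is closed and convex, because each $E_j$ is a finite convex function.

**PROOF OF LEMMA 2:** Each $a_j$ is convex and nonnegative, so $F$ is convex.

Let $h=E(y-b)$. If $h^i\ge y^i$, then $h^i-y^i=a_i(b)$. If $h^i<y^i$, then $0<y^i-h^i\le b^i$. Hence $S^*\le S(h)\le F(b)$.

Let $b^*=(y-\hat h)_+$. Then $y-b^*\le\hat h$, and Lemma 1(b) gives $E(y-b^*)\le\hat h$. So $a_j(b^*)\le(\hat h^j-y^j)_+$, and

$$F(b^*)\le\|(y-\hat h)_+\|^2+\|(\hat h-y)_+\|^2=S^*.$$

**PROOF OF THEOREM 1:** Let $b^*$ minimize $F$, and write $a_j^*=a_j(b^*)$. By Lemma 2,

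$$\|b^*\|^2+\sum_j(a_j^*)^2=S^*.$$

During a pass, $b$ does not decrease, and each $a_j$ is nonincreasing. So at step (2.0) we have $a_j(b)\le r_j$ for every $j$, and hence $F(b)\le Q_t$. By Lemma 2,

$$(3)\qquad S(h)\le\min_t Q_t .$$

Consider one execution of step (1.2) with $r_j>0$. Let $b$ be the vector before the step, and put $\alpha=r_j/(1+\eta\|\lambda\|^2)$. Lemma 1(a), with $u=y-b$ and $v=y-b^*$, gives

$$\lambda\cdot(b-b^*)\le E_j(y-b^*)-E_j(y-b)\le a_j^*-r_j .$$

Using $2\alpha a_j^*\le\alpha^2+(a_j^*)^2$, we obtain

$$
\begin{aligned}
\|b+\eta\alpha\lambda-b^*\|^2-\|b-b^*\|^2
&\le 2\eta\alpha(a_j^*-r_j)+\eta^2\alpha^2\|\lambda\|^2\\
&\le\eta\big[(a_j^*)^2+\alpha^2(1+\eta\|\lambda\|^2)-2\alpha r_j\big]\\
&=\eta\Big[(a_j^*)^2-\frac{r_j^2}{1+\eta\|\lambda\|^2}\Big]\\
&\le\eta\Big[(a_j^*)^2-\frac{r_j^2}{1+\eta\rho^2}\Big].
\end{aligned}
$$

If $r_j=0$, then $b$ does not move, and the final bound holds as well. For step (2.1) we use the identity

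$$(1+\eta)\Big\|\frac{b}{1+\eta}-b^*\Big\|^2=\|b-b^*\|^2+\eta\Big[\|b^*\|^2-\frac{\|b\|^2}{1+\eta}\Big].$$

Let $\Delta_t$ be the value of $\|b-b^*\|^2$ after step (2.1) of pass $t$, and let $\Delta_0=\|b^*\|^2\le S^*$. Add the identity to the $N$ bounds from pass $t$. Since $\rho\ge1$ and $\eta=2/t$,

$$\Big(1+\frac2t\Big)\Delta_t\le\Delta_{t-1}+\frac2t\Big[S^*-\frac{Q_t}{1+2\rho^2/t}\Big].$$

Multiply by $t(t+1)$, write $\omega_t=2(t+1)$, and use (3):

$$(t+1)(t+2)\Delta_t\le t(t+1)\Delta_{t-1}+\omega_t\Big[S^*-\frac{S(h)}{1+2\rho^2/t}\Big].$$

Sum over $t=1,\dots,R$. The terms in $\Delta_t$ telescope. With $\Omega=\sum_t\omega_t=R(R+3)$, the result is

$$(4)\qquad S(h)\sum_{t=1}^R\frac{\omega_t}{1+2\rho^2/t}\le(\Omega+2)S^*.$$

Since $\sum_{t\le R}1/t\le(R+1)/2$, we have $\sum_t\omega_t(1+2\rho^2/t)\le\Omega+\rho^2(6R+2)$. By the Cauchy–Schwarz inequality, the sum in (4) is at least $\Omega^2/(\Omega+\rho^2(6R+2))$. Because $6R+2\le2\Omega$ and $\rho\ge1$,

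$$S(h)\le\Big(1+\frac2\Omega\Big)\Big(1+\frac{\rho^2(6R+2)}{\Omega}\Big)S^*\le\Big(1+\frac{\rho^2(6R+8)}{R(R+3)}\Big)S^*\le\Big(1+\frac{6\rho^2}{R}\Big)S^*.$$

Finally, $\hat h$ is the projection of $y$ on the closed convex set $H$, and $h\in H$. Therefore $\|h-\hat h\|^2\le S(h)-S^*$.

**PROOF OF THEOREM 2:** During steps (1.1)–(1.3), $u$ does not increase. So at step (2.0) we have $u^j\le E_j(u)\le v_j$, and (2) gives $L(E(u))\ge J_t$. Hence $L(h)\ge J_t$ for every $t$.

Since $E(h^*)=h^*$, Lemma 1(a) gives $\lambda\cdot(u-h^*)\ge v_j-h^{*j}$ at step (1.1). Step (1.2) therefore increases $\|u-h^*\|^2$ by at most

$$-2\eta(v_j-h^{*j})+\eta^2\rho^2 .$$

At step (2.1), concavity gives $g\cdot(u-h^*)\le L(u)-L(h^*)$. By (2), each coordinate of $g$ is at most $G$ in absolute value. So this step increases $\|u-h^*\|^2$ by at most

$$2\eta\sum_j(u^j-h^{*j})+\frac{2\eta}{G}\big(L(u)-L(h^*)\big)+4\eta^2N .$$

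The total increase in pass $t$ is thus at most $(2\eta/G)(J_t-L(h^*))+\eta^2N(4+\rho^2)$. The squared distance starts at no more than $ND^2$ and is never negative. Summing over the passes,

$$\frac{L(h^*)-L(h)}{N}\le G\Big[\frac{D^2}{2\eta R}+\frac{\eta(4+\rho^2)}{2}\Big].$$

Substituting the value of $\eta$ gives the result.

**PROOF OF THEOREM 3:** We use two published results on linear programs with a fixed number $d$ of variables.

(i) A program with $n$ constraints can be solved with $O(n)$ operations (Megiddo (1984)).

(ii) Let $d\ge3$, $k=\lfloor d/2\rfloor$, $\delta'>0$, and $n\le m\le n^k$. A set of $n$ half-spaces can be stored using $O(m^{1+\delta'})$ operations and memory, with the following properties. A half-space can be inserted or deleted with $O(m^{1+\delta'}/n)$ amortized operations. Any linear function can be optimized over the current intersection with $O(n^{1+\delta'}/m^{1/k})$ operations. (This is the method of Matoušek (1993) with the dynamic structure of Agarwal and Matoušek (1995); see also Agarwal, Eppstein, and Matoušek (1992).)

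As usual, solving a program includes finding a basis, that is, at most $d$ constraints that by themselves give the same optimal value. A dual solution for the basis is found with $O(1)$ operations. Padded with zeros, it is optimal for the full dual. So we obtain a multiplier vector with at most $d$ nonzero coordinates, and step (1.2) costs $O(1)$. The other work outside the linear programs is $O(N)$ per pass.

Part (a) follows from (i).

For part (b), add a dummy variable if $d=2$. At the start of each pass, and before step (3.0), build the structure in (ii) for the $N$ current half-spaces and those that define $\Theta$. This set of half-spaces does not depend on $j$. A pass then consists of $N$ optimizations and at most $dN$ replacements of a half-space. Its cost is

$$O\big(m^{1+\delta'}+N^{2+\delta'}/m^{1/k}\big).$$

Take $m$ of order $N^{2k/(k+1)}=N^{\gamma(d)}$, and $\delta'=\delta/2$.

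**PROOF OF COROLLARY 1:** Since $h^0\in H$, we have $S^*\le\|\xi\|^2$. Theorem 1 with $\rho=1$ gives $\mathbb E\|h-\hat h\|^2/N\le6\sigma^2/R$. The operation count follows from Theorem 3(b), with the logarithm absorbed in $N^\delta$. Finally, $\lfloor(K+1)/2\rfloor+1\le(K+3)/2$, so

$$\beta\le2-\frac{4}{K+3}+\frac{4}{K+4}<2 .$$

**PROOF OF THEOREM 4:** Let $\kappa=\varepsilon/(3\rho^2)$, and define

$$f_j(b)=\min_{w\in\mathbb R^N}\big\{a_j(b+w)^2+\|w\|^2/\kappa\big\},\qquad F_\kappa(b)=\|b\|^2+\sum_jf_j(b).$$

The function $f_j$ is a Moreau envelope of a convex function. It is therefore convex, and its gradient has Lipschitz constant $2/\kappa$. Clearly $f_j\le a_j^2$. By Lemma 1(a), $a_j(b)\le a_j(b+w)+\rho\|w\|$, so the Cauchy–Schwarz inequality gives $a_j^2\le(1+\kappa\rho^2)f_j$. Hence

$$(5)\qquad F_\kappa\le F\le(1+\varepsilon/3)F_\kappa .$$

With $b^*$ and $a_j^*$ as in the proof of Theorem 1, we also have

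$$F_\kappa(0)\le\sum_j(a_j^*+\rho\|b^*\|)^2\le2N\rho^2S^*.$$

We next compute the gradient of $f_j$. The value $f_j(b)$ is the minimum of $a^2+\|w\|^2/\kappa$ over $(a,w,\theta)$, subject to $\theta\cdot z^j-y^j\le a$, to $\theta\cdot z^i\ge y^i-b^i-w^i$ for all $i$, and to $C\theta\ge c$. By quadratic programming duality,

$$f_j(b)=\max\Big\{2\pi\cdot(y-b)-2sy^j+2\nu\cdot c-s^2-\kappa\|\pi\|^2\ \Big|\ \sum_i\pi_iz^i+C'\nu=sz^j,\ \ \pi,\nu,s\ge0\Big\}.$$

The gradient is $-2\pi$ at the optimum. A separable convex quadratic program with nonnegative variables and a fixed number of equality constraints can be solved in linear time (Megiddo and Tamir (1993)). So a gradient of $f_j$ costs $O(N)$ operations.

We now use Theorem 2.1 of Allen-Zhu (2018). Suppose that $\psi$ is $\mu$-strongly convex, and that $\phi_1,\dots,\phi_N$ are convex with $\Lambda$-Lipschitz gradients. Then his method reduces the expected optimality gap of $\psi+N^{-1}\sum_j\phi_j$ by a factor $q\ge2$ in $O\big((N+\sqrt{N\Lambda/\mu})\log q\big)$ iterations. On average, an iteration uses $O(1)$ gradients of individual functions $\phi_j$, vector operations, and proximal steps for $\psi$. The method stores $O(1)$ vectors.

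Take $\psi(b)=\|b\|^2$ and $\phi_j=Nf_j$, so that $\mu=2$ and $\Lambda=2N/\kappa$. Start at $b=0$, and take $q=6N\rho^2/\varepsilon$. After $O\big(\rho N\varepsilon^{-1/2}\log(2\rho N/\varepsilon)\big)$ iterations, of average cost $O(N)$, we have $\mathbb EF_\kappa(b)\le(1+\varepsilon/3)S^*$.

Return $h=E(y-b)$ and the corresponding vectors $\theta^j$, at a further cost of $O(N^2)$. By Lemma 2 and (5),

$$\mathbb E\,S(h)\le(1+\varepsilon/3)^2S^*\le(1+\varepsilon)S^*.$$

**PROOF OF THEOREM 5:** For a red point $p$ and a blue point $s$, define the affine functions

$$\ell_p(x)=\|x-p\|^2-\|x\|^2,\qquad \tilde\ell_s(x)=\|x-s\|^2-\|x\|^2-\tau .$$

For each red $p$, include an observation at $p$ with value $-\|p\|^2$. For each blue $s$, include observations at $s$ and at the $2K$ points obtained by adding $\pm1/4$ to one coordinate of $s$. Give these the values of $\tilde\ell_s$.

Suppose that $S^*=0$. Then, for each blue $s$, some affine function lies on or above all the observations and passes through the central observation at $s$. The $2K$ neighboring observations force this function to be $\tilde\ell_s$. So $\tilde\ell_s(p)\ge-\|p\|^2$ for every red $p$. That is, $\|p-s\|^2\ge\tau$.

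Conversely, suppose that $\|p-s\|^2\ge\tau$ for all red $p$ and blue $s$. The minimum of all the functions $\ell_p$ and $\tilde\ell_s$ is

$$-\|x\|^2+\min\Big\{\min_p\|x-p\|^2,\ \min_s\|x-s\|^2-\tau\Big\}.$$

At a red point, the first term in braces is zero and the second is nonnegative. At an observation attached to a blue point $s$, the nearest blue point is $s$, because the blue points have integer coordinates. The second term is then negative and the first is nonnegative. So this concave function fits every observation, and $S^*=0$.

An algorithm with a finite approximation factor returns $S(h)=0$ exactly when $S^*=0$. This proves the last assertion.

**PROOF OF THEOREM 6:** We first put the system in a standard form (compare Itai (1978)). Multiply the constant terms by a new unknown $\zeta_1$, add slack variables, and move negative terms to the other side. Then calculate both sides by repeated doubling and addition. An unknown that is forced to be zero by $\zeta_0+\zeta_0=\zeta_0$ serves to equate two unknowns. The result is a system of $O(n)$ conditions of the forms

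$$(6)\qquad \zeta_i+\zeta_j=\zeta_k\qquad\text{and}\qquad\zeta_i\ge0 .$$

It has a solution with $\zeta_1>0$ if and only if the original system has a solution.

We use $m=O(n)$ groups of three observations, numbered $f=0,\dots,m-1$. Let $q_0=(0,0)$, $q_1=(1,0)$, and $q_2=(0,1)$. Group $f$ consists of the points

$$x^{f,r}=(f,f^2,f^3,f^4,q_r)\in\mathbb R^6,\qquad r=0,1,2.$$

Given values $h^{f,r}$ at these points, define

$$U_f=h^{f,1}-h^{f,0},\qquad V_f=h^{f,2}-h^{f,1},\qquad W_f=h^{f,2}-h^{f,0}=U_f+V_f .$$

A *link* is an inequality $X_f\ge X_g$, where $f\ne g$ and $X$ is one of $U,V,W$. An equality is expressed by two links.

Group 0 is a reference group. For each unknown $\zeta_i$, take two new groups $i'$ and $i''$, and impose

$$V_{i'}=V_0,\qquad U_{i''}=U_0,\qquad W_{i'}=W_{i''}.$$

For each equation $\zeta_i+\zeta_j=\zeta_k$, take a new group $f$, and impose

$$U_f=U_{i'},\qquad V_f=V_{j''},\qquad W_f=W_{k'}.$$

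For each condition $\zeta_i\ge0$, impose $U_{i'}\ge U_0$.

If all the links hold, then the numbers $\zeta_i=U_{i'}-U_0=W_{i'}-W_0=V_{i''}-V_0$ satisfy (6). Conversely, every solution of (6) arises in this way, with $U_0=V_0=0$. Let $Z(h)=U_{1'}-U_0$. The original system is then solvable if and only if some values satisfy all the links and have $Z>0$.

Each link $l$ has the form

$$h^{f,s}+h^{g,r}\ge h^{f,r}+h^{g,s}.$$

Let $\sigma_l(h)$ be its left side minus its right side. The four points involved form a parallelogram, and the two sides of the link correspond to its diagonals. Add an observation at the center of this parallelogram, and let $h^l$ denote the fitted value there. Define

$$\Gamma_l(h)=2h^l-h^{f,s}-h^{g,r}.$$

For $h\in H$, concavity along the two diagonals gives

$$(7)\qquad\Gamma_l(h)\ge0\qquad\text{and}\qquad\Gamma_l(h)\ge-\sigma_l(h).$$

Let $y$ be the vector of coefficients of the linear function

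$$y\cdot h=Z(h)-8^m\sum_l\Gamma_l(h).$$

The data have the sizes stated in the theorem. Since $H$ is a closed convex cone, $\hat h\ne0$ if and only if $y\cdot h>0$ for some $h\in H$.

Suppose first that the system is solvable. Choose values $h^{f,r}$ that satisfy all the links and have $Z>0$. The points $(f,f^2,f^3,f^4)$ are vertices of their convex hull, and any two of them span an edge. This is seen from the nonnegative polynomials $(t-f)^2$ and $(t-f)^2(t-g)^2$. The points $x^{f,r}$ are therefore the vertices of the product of that hull with a triangle. Each of our parallelograms is a product of two edges, and so it is a face of this product.

It follows that the least concave majorant of the chosen values agrees with them at the vertices. At the center of a parallelogram it equals the larger of the two diagonal averages. Because the link holds, this gives $\Gamma_l=0$. The majorant is a minimum of finitely many affine functions, so its values form a vector $h\in H$. For this vector, $y\cdot h=Z(h)>0$. Hence $\hat h\ne0$.

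Suppose next that the system is not solvable. Then $Z\le0$ whenever all $\sigma_l\ge0$. By Farkas' lemma and Carathéodory's theorem,

$$Z=-\sum_l\mu_l\sigma_l,$$

where $\mu_l\ge0$ and the functions $\sigma_l$ with $\mu_l>0$ are linearly independent. There are at most $3m$ such functions. The coefficient vectors of $Z$ and of each $\sigma_l$ are integer vectors of norm 2. Cramer's rule and Hadamard's inequality therefore give $\mu_l\le2^{3m}=8^m$. By (7), every $h\in H$ satisfies

$$Z(h)\le\sum_l\mu_l\Gamma_l(h)\le8^m\sum_l\Gamma_l(h).$$

Thus $y\cdot h\le0$ on $H$, and $\hat h=0$.
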